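# Noise-Induced Bias and Oscillations in Adaptive Optimization with Small Dithers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dithered adaptive optimizer takes gradient steps on a model that is estimated online. We ask how small the dither can be when the estimator is the normalized least mean squares (LMS) algorithm and the observations are noisy. We treat the projected algorithm for smooth, strongly convex problems with a scalar state, under a rank condition on the regressor and bounded i.i.d. noise of variance $\sigma^2$. With LMS step size $\eta$ and dither magnitude $\delta$, the closed loop is governed by the ratio $\rho=3\sigma^2\eta/(2\delta^2)$. For small $\delta$ and $\rho$, the input is displaced from the optimum by $\rho\beta$ to first order, where $\beta$ is an explicit vector. Suppose that $\beta\ne0$. For constant gains, the steady-state mean square error under the best dither magnitude is then of order $\eta^{2/3}$, and we find the exact constant. For vanishing power-law gains with $\sum_k\eta_k\delta_k^2=\infty$, the input converges to the optimum with probability one if $\eta_k/\delta_k^2\to0$, and with probability zero otherwise. The best expected cumulative squared error among these gains is of order $T^{3/5}$, and a second-order correction of the update reduces it to $O(\sqrt T)$. For one affine plant, we prove that the input oscillates forever when $6<\rho<45/4$, although both gains vanish.**

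***Index Terms*—Adaptive optimization, stochastic dither, LMS algorithm, closed-loop identification, noise-induced drift**

## I. Introduction

When a physical system with unknown parameters is optimized during operation, its input must both approach the optimum and vary enough to reveal the parameters. Xie, Liang, Wang, Yin, and Chen [1] meet these two demands by adding a stochastic dither to a gradient iteration. For exact observations they use the normalized LMS estimator. Under strong convexity, the applied input then has limiting mean square error $m\delta^2/3$, where $m$ is the number of inputs. A smaller dither is thus slower but more accurate. For noisy observations they note that LMS may fail to converge, and turn to least squares.

We ask what becomes of this trade-off if the LMS estimator is kept. Open-loop theory suggests that little changes, because noise adds an error of order $\eta$ however weak the excitation is. One would then take $\delta^2$ of order $\eta$. We show that this choice generally drives the closed loop away from the optimum. The optimizer reacts to fluctuations of the estimate, so the input becomes correlated with the prediction error. The estimator reads this correlation as a slope, and only the dither opposes it.

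Several lines of earlier work are related. For a fixed level of excitation, stability and tracking bounds for LMS are given in [2], [3], and a bias proportional to the step size is known for stochastic gradient methods [4]. Drift and bursting under poor excitation are classical [5], [6], and the geometry of closed-loop gradient estimates was studied in [7]. In economics, rare escapes from self-confirming equilibria were analyzed in [8]. The closest observation we know is in [9], where noise destabilizes constant-gain gradient learning in a model whose mean dynamics has very small eigenvalues. Noise-induced drift along a stable manifold of equilibria goes back to Katzenberger [10] and was applied to stochastic gradient descent in [11]; we borrow that viewpoint. Other estimators allow vanishing excitation [12] and attain regret of order $\sqrt T$ [13], with sharp constants in a scalar model [14]. To our knowledge, the balance between the drift and the dither has not been determined.

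Under the assumptions of Section II, our contributions are the following.

1. We compute the bias for small $\delta$ and $\rho$, with error bounds whose constants do not deteriorate as the excitation vanishes.
2. For constant gains and $\beta\neq0$, we find the asymptotically best dither magnitude and its error.
3. For vanishing power-law gains with divergent total excitation and $\beta\ne0$, we give a necessary and sufficient condition for convergence to the optimum, and the best cumulative error.
4. For one affine plant, we determine the almost sure limit set for every fixed $\rho>0$ except two critical values.

Section II states the problem. Section III derives the bias and its correction. Section IV treats vanishing gains, and Section V gives examples. Section VI concludes, and the proofs are collected in Section VII.

## II. Problem Formulation

An input $v_k\in\mathbb R^m$ produces the scalar observation
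$$x_k=\phi^\top(v_k)\theta+d_k, \tag{1}$$
where $\theta\in\mathbb R^s$, $s\ge2$, is unknown. For a known cost $f$ and a candidate parameter $\vartheta$, put
$$J(u,\vartheta)=f(u,\phi^\top(u)\vartheta). \tag{2}$$
The goal is to minimize $J(\cdot,\theta)$. We study the LMS-based algorithm of [1], with Euclidean projections $\Pi$ onto compact convex sets $\mathcal U$ and $\Theta$ added to keep it bounded.

**Algorithm 1.** Choose $u_1\in\mathcal U$ and $\theta_1\in\Theta$. For $k\ge1$, apply $v_k$, observe $x_k$, and update:
$$\begin{aligned}
u_{k+1}&=\Pi_{\mathcal U}[u_k-\mu\nabla_uJ(u_k,\theta_k)],& v_k&=u_k+\delta_k\xi_k,\\
\theta_{k+1}&=\Pi_\Theta[\theta_k+\Delta_k],& \Delta_k&=\frac{\eta_ke_k\phi(v_k)}{1+\|\phi(v_k)\|^2},
\end{aligned}\tag{3}$$
where $e_k=x_k-\phi^\top(v_k)\theta_k$ and the $\xi_k$ are i.i.d. uniform on $[-1,1]^m$.

The following assumptions hold throughout.

**Assumption 2.1:** The functions $f$ and $\phi$ are smooth, and $\theta$ is interior to $\Theta$. For every $\vartheta\in\Theta$, we have $0<\nabla_u^2J(u,\vartheta)\le\mu^{-1}I$ on $\mathcal U$, and the minimizer $U(\vartheta)$ is interior to $\mathcal U$. We write $u^*=U(\theta)$.

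**Assumption 2.2:** The matrix $[\phi(u),D\phi(u)]$ has rank $s$ on $\mathcal U$, and $\phi(u^*)\ne0$.

**Assumption 2.3:** The $d_k$ are i.i.d., bounded, and independent of the dithers, with mean zero and variance $\sigma^2>0$.

The rank condition covers the scalar-state versions of all three model classes for which [1] verifies its excitation condition.

The gains are
$$\eta_k=\eta k^{-p},\qquad\delta_k=\delta k^{-q}. \tag{4}$$
They are either *constant* ($p=q=0$) or *vanishing* ($p,q>0$ and $p+2q\le1$). Define
$$\gamma_k=\frac{\eta_k\delta_k^2}{3},\qquad \rho_k=\frac{3\sigma^2\eta_k}{2\delta_k^2},\qquad h_k=\eta_k+\delta_k. \tag{5}$$
The restriction $p+2q\le1$ means that $\sum_k\gamma_k=\infty$. We take $\eta,\delta>0$, except that Theorem 3.2 and its lemmas also allow $\delta=0$. In that case $\rho_k=\infty$, and $\gamma_k\rho_k$ stands for $\sigma^2\eta_k^2/2$.

Let $\mathcal F_k$ be generated by $(\xi_j,d_j)_{j<k}$, and let $\mathbb E_k$ be the corresponding conditional expectation. Put $\widetilde\theta_k=\theta_k-\theta$ and $V_k=\|\widetilde\theta_k\|^2$. Positive constants $c,C$ may change from line to line. They do not depend on the gains, except in Section IV and its proofs. The meaning of "large $k$" may depend on the gains.

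*Remark 2.1:* The ratio $\rho_k$ plays no role in open loop. Let $u_k\in\mathcal U$ be deterministic, omit $\Pi_\Theta$, and let $h_k$ be small. By Assumption 2.2, the mean $\Gamma_k$ of $\phi\phi^\top/(1+\|\phi\|^2)$ at $v_k$ is at least $c\delta_k^2I$. Moreover,
$$\mathbb E\widetilde\theta_k\widetilde\theta_k^\top\le tI\quad\Longrightarrow\quad\mathbb E\widetilde\theta_{k+1}\widetilde\theta_{k+1}^\top\le tI-\eta_k(t-\sigma^2\eta_k)\Gamma_k.$$
If $k\gamma_k$ eventually exceeds a suitable constant, iteration gives $\mathbb EV_k\le2s\sigma^2\eta_k$ for large $k$, even when $\rho_k\to\infty$.

## III. Adaptive Optimization with a Noisy LMS Estimator

### A. Drift analysis of $\theta_k$

Define the following smooth functions of $\vartheta$ on a neighborhood of $\Theta$:
$$\psi=\phi(U),\qquad\Phi=D\phi(U),\qquad N=1+\|\psi\|^2,\qquad G=DU\,\psi, \tag{6}$$
$$Y=\psi^\top(\vartheta-\theta),\qquad K=DY\,\psi. \tag{7}$$
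The undithered LMS update moves along the vector field $\psi$, and $G$ is the response of the optimizer to that motion. The number $y_k=Y(\theta_k)$ is the error of the model at its own optimum. Note that $K(\theta)=\|\phi(u^*)\|^2>0$.

**Lemma 3.1:** If $h_k$ is eventually below a sufficiently small constant, the following hold for large $k$, with all functions evaluated at $\theta_k$.

(a) We have $\|\Delta_k\|+\|u_k-U\|\le C\eta_k$ and
$$\mathbb E_k\Delta_k=-\eta_ky_k\psi/N+O\big((\gamma_k+\eta_k^2)\|\widetilde\theta_k\|\big). \tag{8}$$

(b) There is $M_k$ with $\mathbb E_kM_k=0$ and $M_k^2\le C\eta_k(\eta_ky_k^2+\gamma_kV_k+\eta_k^2)$ such that
$$V_{k+1}\le V_k-c(\eta_ky_k^2+\gamma_kV_k)+C\eta_k^2+M_k. \tag{9}$$

(c) The model error satisfies
$$\mathbb E_kY(\theta_k+\Delta_k)^2-y_k^2=-\frac{2\eta_kKy_k^2}{N}+\frac{\eta_k^2\sigma^2K^2}{N^2}+O\big(\gamma_k|y_k|\|\widetilde\theta_k\|+\eta_k^2(|y_k|+h_k)\big). \tag{10}$$

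(d) Let $z$ be a smooth function with $Dz\,\psi=0$ and three bounded derivatives on a neighborhood of the segment $[\theta_k,\theta_k+\Delta_k]$. Its increment $\Delta z$ along this segment is $O(\eta_kh_k)$, and
$$\mathbb E_k\Delta z=-\gamma_k\Xi(\theta_k,\rho_k)+O\big((\gamma_k+\eta_k^2)(|y_k|+h_k\|\widetilde\theta_k\|)+\eta_k^2h_k\big), \tag{11}$$
where
$$\Xi(\vartheta,\rho)=\frac1N\,Dz\,\Phi\Big(\Phi^\top(\vartheta-\theta)+\frac{\rho G}{N}\Big). \tag{12}$$

*Remark 3.1:* The first term in (12) is the learning produced by the dither. The second arises because LMS takes straight steps along curved integral lines of $\psi$. Steps of either sign leave the curve on the same side, so zero-mean noise produces a drift.

### B. Convergence analysis of $u_k$

The two terms of (12) balance, with no model error at the operating point, when
$$Y(\vartheta)=0,\qquad\Phi\Big(\Phi^\top(\vartheta-\theta)+\frac{\rho G}{N}\Big)\in\operatorname{span}\psi. \tag{13}$$
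Let $H=\nabla_u^2J(u^*,\theta)$ and $f_x^*=\partial_xf(u^*,\phi^\top(u^*)\theta)$. Let $P$ be the orthogonal projector onto $\{\Phi(\theta)^\top t:t\perp\psi(\theta)\}$; for affine models $P=I$. Define
$$\beta=\frac{f_x^*}{N(\theta)}H^{-1}PG(\theta). \tag{14}$$

**Theorem 3.1:** There are $\rho_0,\delta_0,\gamma_0>0$ with the following properties. For $0\le\rho\le\rho_0$, (13) has a unique solution $\theta(\rho)$ near $\theta$, and
$$u(\rho):=U(\theta(\rho))=u^*+\rho\beta+O(\rho^2).$$
Suppose that for large $k$,
$$\rho_k\le\rho_0,\qquad\delta_k\le\delta_0,\qquad k\gamma_k\ge\gamma_0. \tag{15}$$
Put $\varepsilon_k=\rho_k\big(\delta_k+(p-2q)/(k\gamma_k)\big)$. Then for large $k$ and all $t\ge0$,
$$\mathbb P\big\{\|\theta_k-\theta(\rho_k)\|^2+\|u_k-u(\rho_k)\|^2>C(\varepsilon_k^2+t\eta_k)\big\}\le Ce^{-t}. \tag{16}$$

To compare all dither magnitudes, we also need a lower bound without any restriction on $\rho_k$.

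**Lemma 3.2:** Let $\beta\ne0$. Then on $\Theta$,
$$\|\vartheta-\theta\|\le C\big(\|U(\vartheta)-u^*\|+|Y(\vartheta)|\big). \tag{17}$$
There is also a smooth function $F$, with $DF\,\psi=0$ near $\theta$, such that for small $h_k$ and large $k$,
$$\mathbb E_kF(\theta_{k+1})-F(\theta_k)\ge c\eta_k^2-C(\gamma_k+\eta_k^2)\|\widetilde\theta_k\|. \tag{18}$$

We measure the applied input by $R_T=\sum_{k\le T}\mathbb E\|v_k-u^*\|^2$. For constant gains, let $\mathcal E(\eta,\delta)=\limsup_TR_T/T$.

**Theorem 3.2:** Let the gains be constant and $\beta\ne0$. As $\delta\to0$ and $\rho\to0$,
$$\mathcal E(\eta,\delta)=(1+o(1))\Big(\frac{m\delta^2}{3}+\frac{9\|\beta\|^2\sigma^4\eta^2}{4\delta^4}\Big). \tag{19}$$
As $\eta\to0$,
$$\inf_{\delta\ge0}\mathcal E(\eta,\delta)=(3+o(1))\Big(\frac{m\|\beta\|\sigma^2\eta}{4}\Big)^{2/3}. \tag{20}$$
This value is asymptotically attained by $\delta^6=27\|\beta\|^2\sigma^4\eta^2/(2m)$.

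*Remark 3.2:* The first term of (19) is the error in [1, Eq. (21)]. Because of the second term, a dither can be too small even when convergence speed is of no concern.

### C. Removal of the bias

Remark 3.1 suggests following the integral lines of $\psi$ to second order, as the Milstein scheme does for Stratonovich equations [15]. This gives the update
$$\theta_{k+1}=\Pi_\Theta\Big[\theta_k+\Delta_k+\frac{\eta_k^2e_k^2}{2N^2}\Phi G\Big]. \tag{21}$$
Here $N,\Phi,G$ are evaluated at $\theta_k$, so neither $\theta$ nor $\sigma$ is needed.

**Proposition 3.1:** With the update (21), and under (15) with suitable constants $\rho_0,\delta_0,\gamma_0$, we have $\mathbb E\|u_k-u^*\|^2\le C\eta_k$ for large $k$. In particular, take $\rho_k\equiv\rho_0$. Then small constant gains give $\mathcal E=O(\eta)$, while $p=1/2$, $q=1/4$ and a sufficiently large $\eta$ give $R_T=O(\sqrt T)$.

## IV. Adaptive Optimization with Vanishing Gains

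### A. The convergence threshold and the best rate

We return to the uncorrected Algorithm 1.

**Theorem 4.1:** Let the gains be vanishing and $\beta\ne0$.

(i) If $p>2q$, then $u_k\to u^*$ with probability one (w.p.1). If $p\le2q$, then $\mathbb P\{u_k\to u^*\}=0$.

(ii) If $p=2q$, so that $\rho_k\equiv\rho$, and (15) holds, then $u_k\to u(\rho)\ne u^*$ w.p.1.

(iii) For large $T$,
$$R_T\ge cT\big(\delta_T^2+\min\{1,\rho_T^2\}\big)\ge c'T^{3/5}. \tag{22}$$
The order $T^{3/5}$ is attained by $p=3/5$, $q=1/5$ and $\eta\delta^2\ge3\gamma_0$.

*Remark 4.1:* Sufficiency in (i) is a standard energy argument; the new part is its necessity. Remark 2.1 would predict $R_T=O(\sqrt T)$ for $p=1/2$ and $q=1/4$. By (22), this choice makes $R_T$ grow linearly.

### B. Sustained oscillations

For larger $\rho$, the input need not converge at all. Consider the plant $x=3u$, the model $x=au+b$, and the cost $f=u^2/2+x$. Thus $\phi(u)=(u,1)^\top$, $\theta=(3,0)^\top$, and $u^*=-3$. Let $a_\rho$ be the unique positive solution of
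$$(3-a)(2+a^2)/a=\rho. \tag{23}$$
The function $Z(a)=a\exp(a^2-3a)$ decreases on $[1/2,1]$ and increases elsewhere. Define $a_-<1/2$ and $a_+>1$ by $Z(a_-)=Z(1)$ and $Z(a_+)=Z(1/2)$. Numerically, $a_-\approx0.316$ and $a_+\approx1.312$.

**Theorem 4.2:** For this system, let the gains be vanishing with $\rho_k\equiv\rho$. Suppose that the interior of $\Theta$ contains the closed disc of radius $8\rho+5\sqrt{8\rho}$ about $\theta$.

(i) If $0<\rho<6$ or $\rho>45/4$, then $u_k\to-a_\rho$ w.p.1.

(ii) If $6<\rho<45/4$, then w.p.1 the set of limit points of $u_k$ is the interval $[-a_+,-a_-]$.

*Remark 4.2:* The proof identifies the loop with a relaxation oscillator of van der Pol type. The noise moves its equilibrium onto the unstable branch. The resulting oscillation is driven by the mean drift, which distinguishes it from the rare escapes in [8].

## V. Examples

We evaluate (14) for two standard problems.

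*Example 1:* Take $x=a^\top u+b$ and the quadratic cost $f=(x^2+\|u\|^2)/2$ used in [1]. Then $x^*=b/(1+\|a\|^2)$, $u^*=-x^*a$, and $H=I+aa^\top$. Differentiating $u+ax=0$ along $\psi=(u^*,1)$ gives
$$G=-\frac{1+\|u^*\|^2-(x^*)^2}{1+\|a\|^2}\,a,\qquad
\beta=\frac{1+\|u^*\|^2-(x^*)^2}{(1+\|a\|^2)^2(2+\|u^*\|^2)}\,u^*.$$
Hence $\beta\ne0$ for almost every plant.

*Example 2:* Let $u$ be a price, $x=au+b$ a demand with $a<0<b$, and $f=-ux$. Then $u^*=-b/(2a)$ and
$$\beta=-\frac{u^*(1+2(u^*)^2)}{4a^2(2+(u^*)^2)}<0.$$
For every such demand curve, the bias is toward underpricing.

## VI. Concluding Remarks

In a noisy LMS-based optimizer, the dither must excite the system and also outweigh a drift created by the feedback loop. When $\beta\neq0$, the second requirement is $\delta^2\gg\sigma^2\eta$, and it accounts for the exponents $2/3$ and $3/5$.

We have not treated vector states, for which the function $z$ in Lemma 3.1 need not exist. For large $\rho$ we have general lower bounds, but have determined the limit set only for the system of Section IV-B.

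## VII. Appendix

We omit the index $k$ when no confusion can result.

**Proof of Lemma 3.1:** Boundedness gives $\|\Delta\|\le C\eta$. The projected gradient map is a contraction with fixed point $U(\theta_k)$ and a uniform factor $\kappa<1$. Hence $\ell_k=u_k-U(\theta_k)$ satisfies $\|\ell_{k+1}\|\le\kappa\|\ell_k\|+C\eta_k$, and so $\|\ell_k\|\le C\eta_k$ for large $k$.

For $\omega=v-U=\ell+\delta\xi$, it follows that
$$\|\omega\|\le Ch,\qquad\mathbb E_k\omega=O(\eta),\qquad\mathbb E_k\omega\omega^\top=\tfrac13\delta^2I+O(\eta^2). \tag{24}$$
Put $\pi=\phi^\top(v)\widetilde\theta$ and $N_v=1+\|\phi(v)\|^2$, so that $\Delta=\eta(d-\pi)\phi(v)/N_v$. Expanding $\phi(v)\phi^\top(v)/N_v$ about $U$ gives (8).

For (b), the projection is nonexpansive, so
$$V_{k+1}\le V+2\eta(d-\pi)\pi/N_v+C\eta^2.$$
Also, $\pi=y+\delta\xi^\top\Phi^\top\widetilde\theta+O(\eta+\delta^2\|\widetilde\theta\|)$. Assumption 2.2 gives $y^2+\|\Phi^\top\widetilde\theta\|^2\ge cV$. For small $h$ we therefore have
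$$\mathbb E_k\pi^2\ge c(y^2+\delta^2V)-C\eta^2,\qquad\pi^2\le C(y^2+\delta^2V+\eta^2).$$
Take $M_k$ to be the centered part of $2\eta(d-\pi)\pi/N_v$.

For (c), the increment of $Y$ is $DY\Delta+O(\eta^2)$. By (8), its conditional mean is $-\eta Ky/N+O(\gamma\|\widetilde\theta\|+\eta^2)$. Since
$$\Delta=\eta(d-y)\psi/N+O(\eta h), \tag{25}$$
its conditional second moment is $\eta^2K^2(\sigma^2+y^2)/N^2+O(\eta^2h)$. This proves (10).

For (d), we have
$$Dz\,\phi(v)=Dz\,\Phi\omega+O(h^2),\qquad
\frac{\pi}{N_v}=\frac{y+\omega^\top\Phi^\top\widetilde\theta}{N}+O(h|y|+h^2\|\widetilde\theta\|).$$
Thus $\Delta z=O(\eta h)$, and (24) gives
$$\mathbb E_k[Dz\,\Delta]=-\frac{\gamma}{N}Dz\,\Phi\Phi^\top\widetilde\theta+O\big((\gamma+\eta^2)(|y|+h\|\widetilde\theta\|)\big).$$
Differentiating $Dz\,\psi=0$ along $\psi$ yields $D^2z[\psi,\psi]=-Dz\,\Phi G$. By (25),
$$\tfrac12\mathbb E_kD^2z[\Delta,\Delta]=-\frac{\sigma^2\eta^2}{2N^2}Dz\,\Phi G+O\big(\eta^2(|y|+h)\big).$$
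The Taylor remainder is $O(\eta^3)$, and $\sigma^2\eta^2/2=\gamma\rho$. This proves (11). ∎

The next proof uses an exponential drift estimate in the manner of Hajek [16]. For nonnegative random $X_k$ and deterministic $\tau_k\ge0$, write $X_k\preceq\tau_k$ if there are constants $\lambda>0$ and $A\ge1$ such that, for large $k$,
$$\mathbb E\exp\{\lambda(X_k-A\tau_k)/\eta_k\}\le A.$$
By the Jensen and Cauchy–Schwarz inequalities, $\lambda$ may be decreased, and such relations may be added or multiplied by bounded nonnegative deterministic factors. Markov's inequality gives $\mathbb P\{X_k>A\tau_k+t\eta_k\}\le Ae^{-\lambda t}$.

**Lemma 7.1:** Suppose that for large $k$ we have $\rho_k\le1$, $\max\{c\gamma_k,16/k\}\le g_k\le1$, and $\tau_{k+1}\ge(1-2/k)\tau_k$, where $g_k$ is deterministic. Let $X_k,D_k,S_k$ be nonnegative and adapted, with $X_k\le C$ and $S_k\preceq\tau_k$. Suppose that on events $\Omega_k\in\mathcal F_k$ with $\mathbb P(\Omega_k^c)\le Ce^{-c/\eta_k}$,
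$$X_{k+1}\le X_k-D_k+g_kS_k+M_k,\qquad D_k\ge g_kX_k,$$
where $\mathbb E_kM_k=0$ and $M_k^2\le C\eta_k(D_k+g_kS_k)$. Then $X_k\preceq\tau_k$.

*Proof:* Let $A$ be the constant for $S_k$, and put $\Lambda_k=\exp\{\lambda(X_k-16A\tau_k)/\eta_k\}$ with $\lambda$ small. On $\Omega_k$, Hoeffding's lemma gives
$$\log\mathbb E_k\Lambda_{k+1}\le\frac{\lambda}{\eta_{k+1}}\Big[(1-\tfrac g2)X_k+\tfrac32gS_k-16A\tau_{k+1}\Big].$$
We have $1\le\eta_k/\eta_{k+1}\le1+g/8$ and $\tau_{k+1}\ge(1-g/8)\tau_k$. The right side is therefore at most
$$(1-\tfrac g4)\log\Lambda_k+\tfrac g4\cdot8\lambda(S_k-A\tau_k)/\eta_k.$$
For small $\lambda$, the contribution of $\Omega_k^c$ to $\mathbb E\Lambda_{k+1}$ is at most $Ce^{-c/(2\eta_k)}\le C\eta_k^2\le Cg$. Convexity of the exponential now gives $\mathbb E\Lambda_{k+1}\le(1-g/4)\mathbb E\Lambda_k+Cg$. Since $\sum g_k=\infty$, the claim follows. ∎

**Proof of Theorem 3.1:** Let the columns of $Q$ be an orthonormal basis of $\psi(\theta)^\perp$. For $\vartheta$ near $\theta$, follow the integral line of $\psi$ to its intersection $\vartheta'$ with $\theta+\psi(\theta)^\perp$, and put $z(\vartheta)=Q^\top(\vartheta'-\theta)$. Then $Dz\,\psi=0$, $Dz(\theta)=Q^\top$, and $DY(\theta)=\psi(\theta)^\top$.

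Thus $(z,Y)$ is a chart on a neighborhood $\mathcal O$ of $\theta$. We take its image to be a small ball times an interval. We also require the closure of $\mathcal O$ to be interior to $\Theta$, with $K\ge c$ on it.

Let $\Xi_0(z,\rho)$ be the restriction of $\Xi$ to $Y=0$. The matrix $B=Q^\top\Phi(\theta)$ has full row rank by Assumption 2.2. With $N$ and $G$ evaluated at $\theta$,
$$\Xi_0(z,\rho)=N^{-1}(BB^\top z+\rho BG/N)+O(\|z\|^2+\rho\|z\|).$$
The implicit function theorem gives a unique small zero $\bar z(\rho)$, with $\bar z'(0)=-(BB^\top)^{-1}BG/N$. Since $\ker Dz=\operatorname{span}\psi$, this is the solution of (13). After shrinking $\mathcal O$, for small $\rho$,
$$(z-\bar z(\rho))^\top\Xi_0(z,\rho)\ge c\|z-\bar z(\rho)\|^2. \tag{26}$$
Differentiating $\nabla_uJ(U(\vartheta),\vartheta)=0$ gives $DU(\theta)Q=-f_x^*H^{-1}B^\top$. As $P=B^\top(BB^\top)^{-1}B$, we obtain $u'(0)=\beta$.

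Under (15), we have $p\ge2q$, $\eta_k^2\le C\gamma_k$, and $h_k\le C\delta_k$. We apply Lemma 7.1 three times, taking $\gamma_0$ large enough that $kg_k\ge16$ in each case.

*Step 1.* Apply it to (9), with $g=c\gamma$ and $S=C\rho$, to get $V_k\preceq\rho_k$. Fix $r>0$ such that $\mathcal O$ contains the ball of radius $2r$ about $\theta$. If $\rho_0$ is small, the event $\Omega_k=\{V_k\le r^2\}$ satisfies $\mathbb P(\Omega_k^c)\le Ce^{-c/\eta_k}$. If $\delta_0$ is small, then on $\Omega_k$ the next step stays in $\mathcal O$ and is not projected.

*Step 2.* On $\Omega_k$, (10) and Young's inequality give
$$y_{k+1}^2\le y^2-c\eta y^2+C\eta(\eta+\delta^4V)+M,\qquad M^2\le C(\eta^2y^2+\eta^4),$$
with $M$ centered. Step 1 gives $\delta_k^4V_k\preceq\eta_k$. Lemma 7.1 with $g=c\eta$ yields $y_k^2\preceq\eta_k$.

*Step 3.* Set $z=0$ outside $\mathcal O$, and put $\zeta_k=z(\theta_k)-\bar z(\rho_k)$. On $\Omega_k$,
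$$\|\widetilde\theta\|\le C(\|\zeta\|+|y|+\rho),\qquad\Xi(\theta_k,\rho)=\Xi_0(z(\theta_k),\rho)+O(|y|).$$
Also, $|\rho_{k+1}-\rho_k|\le\gamma_k\varepsilon_k$. Lemma 3.1(d) therefore gives
$$\mathbb E_k(\zeta_{k+1}-\zeta_k)=-\gamma\Xi_0+O\big(\gamma(|y|+\delta\|\zeta\|+\varepsilon)\big),\qquad
\|\zeta_{k+1}-\zeta_k\|^2\le C\gamma(\eta+\varepsilon^2).$$
By (26), for small $\delta_0$,
$$\|\zeta_{k+1}\|^2\le(1-c\gamma)\|\zeta\|^2+C\gamma(y^2+\eta+\varepsilon^2)+M.$$
Here $M=2\zeta^\top(\Delta z-\mathbb E_k\Delta z)$ satisfies $M^2\le C\eta\gamma\|\zeta\|^2$. The sequence $\eta_k+\varepsilon_k^2$ is a nonnegative combination of powers $k^{-j}$ with $0\le j\le2$. Hence Lemma 7.1 gives $\|\zeta_k\|^2\preceq\eta_k+\varepsilon_k^2$.

Finally, the quantity in (16) is at most $C(\|\zeta_k\|^2+y_k^2+\eta_k^2+1_{\Omega_k^c})$, and $1_{\Omega_k^c}\preceq0$. This proves (16). ∎

**Proof of Lemma 3.2:** Since $\beta\ne0$, both $f_x^*$ and $\nu=BG(\theta)$ are nonzero. Put $y^*=\phi^\top(u^*)(\vartheta-\theta)$. Then $|y^*|\le|Y|+C\|U-u^*\|$, and
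$$f_x^*\Phi(\theta)^\top(\vartheta-\theta)+O(|y^*|)=\nabla_uJ(u^*,\vartheta)=O(\|U-u^*\|).$$
Assumption 2.2 at $u^*$ gives (17).

Choose smooth nonnegative functions $\chi_1,\chi_2$ such that $F=\chi_1(z)\chi_2(Y)$ has compact support in $\mathcal O$. We require that $\chi_1(z)=1-\nu^\top z$ and $\chi_2(y)=1$ near zero, and that $y\chi_2'(y)\le0$ everywhere. Extend $F$ by zero. If the projection is active, $F$ vanishes at both the projected and the unprojected point, so the projection can be ignored.

Since $-Y\,DF\,\psi=-\chi_1KY\chi_2'(Y)\ge0$, (8) shows that the left side of (18) is always at least $-C(\gamma+\eta^2)$. This proves (18) outside any fixed neighborhood of $\theta$, after enlarging $C$. Near $\theta$, we have $F=1-\nu^\top z$. By (11), the left side of (18) there equals
$$\frac{\sigma^2\eta^2\|\nu\|^2}{2N(\theta)^2}+O\big((\gamma+\eta^2)\|\widetilde\theta\|+\eta^2h\big),$$
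which gives (18) for small $h$. ∎

**Proof of Theorem 3.2:** We have $\mathbb E\|v_k-u^*\|^2=m\delta^2/3+\mathbb E\|u_k-u^*\|^2$. Theorem 3.1 gives, for large $k$,
$$\big(\mathbb E\|u_k-u^*\|^2\big)^{1/2}=\rho\|\beta\|+O(\rho^2+\rho\delta+\sqrt\eta).$$
Since $\sqrt\eta=O(\delta\sqrt\rho)=o(\delta)$, (19) follows. Minimizing its main term gives the stated $\delta$ and the upper bound in (20).

For the lower bound, let $\eta\to0$ and consider any choice of $\delta$ for which $\mathcal E\to0$. Necessarily $\delta\to0$. Taking expectations and summing in (18) and (9) gives
$$\liminf_T\frac1T\sum_{k\le T}\mathbb E\|\widetilde\theta_k\|\ge c\min\{1,\rho\},\qquad
\limsup_T\frac1T\sum_{k\le T}\mathbb Ey_k^2\le C\eta.$$
By (17) and Lemma 3.1(a), $\min\{1,\rho^2\}\le C(\mathcal E+\eta)$. Hence $\rho\to0$. Thus (19) applies to every nearly optimal choice of $\delta$, which proves (20). ∎

**Proof of Proposition 3.1:** The added term is $O(\eta^2)$. The norm bounds in Lemma 3.1(a),(d) and the estimates (9), (10) therefore remain valid. The term contributes
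$$\frac{\sigma^2\eta^2}{2N^2}Dz\,\Phi G+O\big(\eta^2(|y|+h)\big)$$
to $\mathbb E_k\Delta z$, so (11) holds with $\Xi(\theta_k,0)$. Steps 1–3 above now apply with $\bar z=0$ and $\varepsilon_k=\rho_k\delta_k$. Since $\rho_k^2\delta_k^2\le C\eta_k$, we get $\mathbb E\|u_k-u^*\|^2\le C\eta_k$. When $\rho_k\equiv\rho_0$, we also have $\delta_k^2=O(\eta_k)$, which gives the remaining claims. ∎

For vanishing gains we use two pathwise tools. From now on, $\sum$ without limits runs over $k\le j<n$, and $o(1)$ refers to $k\to\infty$, uniformly in $n>k$.

**Lemma 7.2:** Let $M_k$ be martingale differences with $M_k^2\le C\eta_kD_k$, where $D_k\ge0$ is $\mathcal F_k$-measurable. Then w.p.1, $\sum M_j=o(1)(1+\sum D_j)$.

*Proof:* Use Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. With probability at least $1-2k^{-2}$,
$$\Big|\sum M_j\Big|\le\tfrac12C\lambda\eta_k\sum D_j+2\lambda^{-1}\log k\quad\text{for all }n>k.$$
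Take $\lambda=\eta_k^{-1/2}$ and apply the Borel–Cantelli lemma. ∎

The second tool is a *descent principle*. Let $X_k$ be bounded, with $X_{k+1}-X_k\to0$. Suppose that $X_n\le X_k-c\sum\gamma_j+o(1)$ whenever $X_j>L$ for all $k\le j<n$. Then $\limsup X_k\le L$. Indeed, every excursion above $L$ ends because $\sum_{j\ge1}\gamma_j=\infty$, and late excursions start at $L+o(1)$.

**Proof of Theorem 4.1:** By (9) and Lemma 7.2, w.p.1,
$$V_n+c\sum(\eta_jy_j^2+\gamma_jV_j)\le V_k+C\sum\eta_j^2+o(1). \tag{27}$$
If $p>2q$, then $\eta_j^2=o(\gamma_j)$. The descent principle gives $V_k\to0$, and so $u_k\to u^*$.

Let $p\le2q$, so that $\gamma_j\le C\eta_j^2$, and consider the event $\{u_k\to u^*\}$. By (17), $V_j>L>0$ implies $y_j^2\ge cL$ for large $j$. Thus (27) again gives $V_k\to0$. The drift in (18) is then eventually at least $c\eta_k^2$.

Near $\theta$, the squared increments of $F$ are at most $C\eta_k^2h_k^2\le C\eta_k^3$. Apply Lemma 7.2, with $D_k=\eta_k^2$, to the centered increments multiplied by the indicator of this neighborhood. Since $\sum_{j\ge1}\eta_j^2=\infty$, we get $F(\theta_k)\to\infty$ almost surely on the event considered. As $F$ is bounded, that event is null. This proves (i).

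Part (ii) follows from (16) with $t=2\log k$, the Borel–Cantelli lemma, and (i).

For (iii), let $\bar V$ be the average of $\mathbb EV_k$ over $[T/4,T]$. Choose $k_1\in[T/4,T/2]$ and $k_2\in[3T/4,T]$ with $\mathbb EV_{k_i}\le C\bar V$. Sum (18) from $k_1$ to $k_2-1$ and use $|F(\vartheta)-F(\theta)|\le C\|\vartheta-\theta\|$ to get
$$cT\eta_T^2\le C(1+T\gamma_T+T\eta_T^2)\bar V^{1/2}.$$
Since $T\gamma_T\ge c$, it follows that $\bar V\ge c\min\{1,\rho_T^2\}$.

By (9), the average of $\mathbb Ey_k^2$ over the same range is at most $C(\eta_T+1/(T\eta_T))\le C(\eta_T+\delta_T^2)$. Using (17) and $R_T\ge cT\delta_T^2$, we obtain
$$\delta_T^2+\min\{1,\rho_T^2\}\le C(R_T/T+\eta_T).$$
The term $\eta_T$ is negligible compared with the left side. This is clear when $\rho_T\ge1$, and otherwise $\eta_T\le C\delta_T(\rho_T^2+\delta_T^2)$. The first inequality in (22) follows.

The second inequality follows from $\rho_T\ge c/(T\delta_T^4)$, by treating $\delta_T\ge T^{-1/5}$ and $\delta_T<T^{-1/5}$ separately. For $p=3/5$ and $q=1/5$, Theorem 3.1 gives $\mathbb E\|v_k-u^*\|^2=O(k^{-2/5})$. ∎

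**Proof of Theorem 4.2:** Write $\theta_k=(a_k,b_k)$. For this system,
$$U=-a,\quad\psi=(-a,1)^\top,\quad N=2+a^2,\quad G=a,$$
$$Y=b-a(a-3),\qquad K=(2a-1)(a-1).$$
The function $z=ae^b=Z(a)e^Y$ satisfies $Dz\,\psi=0$ globally, and
$$\Xi=\frac{e^b}{N}\Big(a-3+\frac{\rho a}{2+a^2}\Big).$$
The left side of (23) has derivative $3-2a-6/a^2<0$ for $a>0$. It equals $45/4$ at $a=1/2$ and $6$ at $a=1$. Hence $\Xi$ has the sign of $a-a_\rho$, and case (ii) corresponds to $1/2<a_\rho<1$. Since $u_k=-a_k+o(1)$, it suffices to study $a_k$.

*Step 1: The projection onto $\Theta$ is eventually inactive.* Let $R=8\rho+5\sqrt{8\rho}$. As $b=y+a(a-3)$, the inequality $V>R^2$ implies $y^2+(a-3)^2\ge8\rho$. In that case, for large $k$,
$$\mathbb E_k\pi^2=(y+(a-3)\ell)^2+\tfrac13\delta^2(a-3)^2\ge\tfrac16\delta^2\big(y^2+(a-3)^2\big)\ge2\sigma^2\eta.$$
Put $D=\eta\mathbb E_k\pi^2$, which is then at least $c\gamma$. Since $N_v/N\to1$ uniformly, the unprojected increment of $V$ has conditional mean at most
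$$\eta\,\mathbb E_k[(\sigma^2\eta-\pi^2)/N_v]\le-cD.$$
Its centered part satisfies $M^2\le C\eta D$, because $\pi^2\le C\mathbb E_k\pi^2$. Lemma 7.2, applied to $M_k1_{\{V_k>R^2\}}$, and the descent principle give $\limsup V_k\le R^2$ w.p.1.

*Step 2: Fast and slow equations.* By (27), $\sum\eta_jy_j^2\le C(1+\sum\gamma_j)$. Since $\gamma_j/\eta_j\to0$, the Cauchy–Schwarz inequality gives
$$\sum\gamma_j|y_j|=o(1)\Big(1+\sum\gamma_j\Big). \tag{28}$$
Put $z_j=z(\theta_j)$. We have $a_jy_j/N(\theta_j)=\kappa_j(z_j-Z(a_j))$ with $c\le\kappa_j\le C$. Thus (8), (11), (28), and Lemma 7.2 give, w.p.1,
$$a_n-a_k=\sum\eta_j\big[\kappa_j(z_j-Z(a_j))+o(1)\big]+o(1), \tag{29}$$
$$z_n-z_k=-\sum\gamma_j\big[\Xi(\theta_j,\rho)+o(1)\big]+o(1). \tag{30}$$
Let $\underline a=\liminf a_k$ and $\overline a=\limsup a_k$. A *passage* through an interval is a period during which $a_j$ stays in it and moves from one end to the other, up to $o(1)$. We record two consequences.

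- **(A)** While $a_j\ge\alpha>a_\rho$, (30) gives $z_n\le z_k-c\sum\gamma_j+o(1)$. While $a_j\le\alpha<a_\rho$, it gives $z_n\ge z_k+c\sum\gamma_j-o(1)$. As $z_k$ is bounded, $\underline a\le a_\rho\le\overline a$.
- **(B)** Every late downward passage through a fixed interval contains a time with $z_j\le Z(a_j)+o(1)$, since otherwise (29) is violated. Every late upward passage contains a time with $z_j\ge Z(a_j)-o(1)$.

*Step 3: Trapping.* We claim that
$$\alpha<a_\rho,\quad Z'(\alpha)>0,\quad Z\ge Z(\alpha)\text{ on }[\alpha,\overline a]\quad\Longrightarrow\quad\underline a\ge\alpha. \tag{31}$$
Fix $\epsilon>0$ and suppose that $z_j<Z(\alpha)-\epsilon$ at a late time. If $a_j\le\alpha$, then $-\Xi\ge c$. If $a_j>\alpha$, then $Z(a_j)-z_j\ge\epsilon/2$, and so $|y_j|\ge c$. In both cases $-\Xi\ge c-C|y_j|$. By (28), (30), and the descent principle for $-z_k$, we get $\liminf z_k\ge Z(\alpha)$.

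By (B), there is then no late downward passage through $[\alpha_1,\alpha_2]$, for any $\alpha_1<\alpha_2<\alpha$ close to $\alpha$. Since $\overline a>\alpha$, (31) follows. The same argument with signs reversed gives
$$\alpha>a_\rho,\quad Z'(\alpha)>0,\quad Z\le Z(\alpha)\text{ on }[\underline a,\alpha]\quad\Longrightarrow\quad\overline a\le\alpha. \tag{32}$$
If $a_\rho>1$, apply (31) with $\alpha\uparrow a_\rho$, and then (32) with $\alpha\downarrow a_\rho$. If $a_\rho<1/2$, apply them in the opposite order. This proves (i). In case (ii), they give $a_-\le\underline a\le\overline a\le a_+$.

*Step 4: No convergence in case (ii).* On the event $\{a_k\to a_\rho\}$, we eventually have $K\le-c$. By (10), the conditional mean increment of $y_k^2$ is then at least $cD_k$, where $D_k=\eta_ky_k^2+\eta_k^2$. Its centered part satisfies $M_k^2\le C\eta_kD_k$. Lemma 7.2 would give $y_k^2\to\infty$, so this event is null. Thus w.p.1, either $\overline a>a_\rho$ or $\underline a<a_\rho$.

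*Step 5: The full amplitude.* Suppose that $\overline a>a_\rho$, and fix $a_\rho<\alpha_0<\alpha_1<\alpha_2<\min\{\overline a,1\}$. By (A), there are infinitely many downward passages through $[\alpha_0,\alpha_2]$. By (B), applied to $[\alpha_1,\alpha_2]$, each contains a time with $z_j\le Z(\alpha_1)+o(1)$. By (A), this bound still holds at the end of the passage, where $a_j=\alpha_0+o(1)$.

Let $\alpha_1^-<1/2$ solve $Z(\alpha_1^-)=Z(\alpha_1)$. For small $\epsilon>0$, the function $Z-Z(\alpha_1)$ has a positive minimum on $[\alpha_1^-+\epsilon,\alpha_0+\epsilon]$. Over any following period with $\sum\eta_j$ bounded, we have $\sum\gamma_j=o(1)$, so $z_j$ changes by $o(1)$. By (29), $a_j$ leaves this interval through its left end within such a period. Hence $\underline a\le\alpha_1^-<1/2$.

Symmetrically, if $\underline a<a_\rho$, then for every $\alpha\in(\max\{\underline a,1/2\},a_\rho)$ we have $\overline a\ge\alpha^+$, where $\alpha^+>1$ solves $Z(\alpha^+)=Z(\alpha)$.

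Step 4 and these two implications give both $\underline a<1/2$ and $\overline a>1$. Letting $\alpha_1\uparrow1$ and $\alpha\downarrow1/2$, and using Step 3, we obtain $\underline a=a_-$ and $\overline a=a_+$. Since $a_{k+1}-a_k\to0$, every intermediate value is a limit point. ∎
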